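# Exact Order and Principal Term of the Belief Propagation Decoding Error in Gallager Codes with Soft Parity Checks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the principal term of the decoding error of belief propagation, that is, of the difference between the true and estimated posterior means, for Gallager codes with soft parity checks of strength $\rho$. Let the column weights be at most $d$, and let $\ell$ be the least number of checks in a connected part of the Tanner graph that contains a given bit and a loop. At every equilibrium, the error at that bit is at most $2d\rho((d-1)\tanh\rho)^{\ell-1}$. We evaluate the term of order $\ell$ in closed form, and bound the remainder after any number of terms, uniformly in the code length, the row weights and the overlaps. If no bit has a uniform prior, the term of order $\ell$ is nonzero for some syndrome. Examples show that the error bound is attained within a factor of two as $\rho\to0$, and that the error need not decay with $\ell$ when $(d-1)\tanh\rho>1$.

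## 1 Introduction

Gallager codes [1, 2] are decoded by belief propagation, which computes posterior marginals exactly when the Tanner graph has no loops. Useful codes have loops, and one would like to know how large an error they cause for a given finite parity-check matrix. Tanaka, Ikeda and Amari [3] studied this question for soft parity checks of strength $\rho$ (see also [4]). They computed the error to second order in $\rho$, with an unspecified remainder $O(\rho^3)$. They also showed that the second-order term is zero if no two columns overlap in more than one position. For such matrices their theorem identifies neither the order of the error nor its leading coefficient.

Later work has supplied exact loop series [5, 6, 7], convergent cluster expansions under conditions that depend on the degrees [8, 9], and bounds based on self-avoiding walks [10, 11, 12]. We compare these with our result in Section 6.

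In this paper we keep the soft checks of [3] and treat every parity-check matrix and every bit. We identify the first order $\ell$ at which an error can occur and compute the term of that order. For $\ell=2$ this is the formula of [3]. We also give explicit bounds on the error and on all remainders, which depend on the matrix only through $\ell$ and the largest column weight $d$. The bounds hold for every finite $\rho$, and they decay exponentially in $\ell$ when $(d-1)\tanh\rho<1$.

## 2 Gallager codes

Let $A$ be any $K\times N$ binary matrix whose columns have weight at most $d$, where $d\ge2$. Put $\mathcal L(r)=\{j\mid A_{rj}=1\}$. The Tanner graph joins check $r$ to the bits of $\mathcal L(r)$, and a loop is a cycle of this graph.

The noise $\mathbf x\in\{\pm1\}^N$ has a prior proportional to $\exp\sum_j\beta_jx_j$. The $\beta_j$ are arbitrary real numbers; they are all equal for the binary symmetric channel. The syndrome $\mathbf z\in\{\pm1\}^K$ is observed through a binary symmetric channel with error probability $(1-\tanh\rho)/2$, where $0<\rho<\infty$. We write

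$$t=\tanh\rho,\qquad \kappa=(d-1)t,\qquad m_j=\tanh\beta_j,\qquad v_j=1-m_j^2,\qquad \partial_j=\partial/\partial\beta_j .$$

Thus $\partial_jm_j=v_j$ and $\partial_jv_j=-2m_jv_j$. For a set $S$, the symbols $x_S$, $m_S$ and $z_S$ denote products over $S$, the empty product being $1$.

## 3 Decoding

The posterior is

$$p(\mathbf x|\mathbf z)\propto\exp\Big[\sum_j\beta_jx_j+\rho\sum_rz_rx_{\mathcal L(r)}\Big]\propto\prod_j(1+m_jx_j)\prod_r\big(1+tz_rx_{\mathcal L(r)}\big).\tag{1}$$

An *equilibrium* of the belief propagation decoder is a real solution of

$$\xi_{r\to j}=\operatorname{artanh}\Big(tz_r\prod_{l\in\mathcal L(r)\setminus j}\tanh\theta_{l\to r}\Big),\qquad \theta_{j\to r}=\beta_j+\sum_{s\ne r:\ j\in\mathcal L(s)}\xi_{s\to j},\tag{2}$$

where $j\in\mathcal L(r)$. Since $|\xi_{r\to j}|\le\rho$, Brouwer's theorem gives at least one equilibrium. The output of the decoder is $\theta_i^*=\beta_i+\sum_{s:\,i\in\mathcal L(s)}\xi_{s\to i}$, and the *decoding error* at bit $i$ is

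$$E_i=\sum_{\mathbf x}x_i\,p(\mathbf x|\mathbf z)-\tanh\theta_i^*.\tag{3}$$

We use the standard fact that $E_i=0$ if the component of $i$ is a tree, even when the checks have different strengths. By the *field* of a $\pm1$-valued random variable we mean the inverse hyperbolic tangent of its mean.

## 4 Comparison of equilibrium with the posterior

### 4.1 Chains and lassos

Fix a bit $i$. A *chain* of length $n\ge0$ is a sequence $\gamma=(j_0,r_1,j_1,\dots,r_n,j_n)$ of bits and checks with $j_0=i$ and

$$\mathcal L(r_k)\cap V_{k-1}=\{j_{k-1}\},\qquad j_k\in\mathcal L(r_k)\setminus j_{k-1}\qquad(1\le k\le n),$$

where $V_k=\{i\}\cup\mathcal L(r_1)\cup\dots\cup\mathcal L(r_k)$. The checks of a chain and the bits of $V_n$ form a tree.

A check $s$ is *available* at $\gamma$ if $j_n\in\mathcal L(s)$ and $s\ne r_n$; no check is excluded when $n=0$. An available check *closes* $\gamma$ if it contains another bit of $V_n$. We then call $(\gamma,s)$ a *lasso* of length $n+1$. Let $\ell=\ell_i\ge2$ be the least length of a lasso, with $\ell=\infty$ if there is none.

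**Lemma 1.** Keep only the checks in a set $U$. The component of $i$ then has a loop if and only if $U$ contains all the checks of some lasso.

*Proof.* The closing check of a lasso joins two bits of a tree containing $i$, and so creates a loop. Conversely, follow a shortest path from $i$ to a loop and go around the loop indefinitely. This gives a non-backtracking walk $j_0,r_1,j_1,\dots$. Its initial segments are chains until some check closes. This must happen, since otherwise the sets $V_n$ would increase forever. ∎

Thus $\ell$ is the number described in the abstract, and $2\min_i\ell_i$ is the girth of the Tanner graph.

### 4.2 A bound valid at every equilibrium

The next lemma is the reason why row weights do not enter our bound. The errors of the bits in a check do not add up, even when these bits are dependent.

**Lemma 2.** Let $R$ be a nonempty finite set, let $h_l$ ($l\in R$) be real numbers, and let $\mu$ be a positive distribution on $\{\pm1\}^R$. Suppose that, for each $l$ and all values of the other bits, the conditional field of $x_l$ is within $\delta$ of $h_l$. Then the field of $x_R$ is within $\delta$ of $\operatorname{artanh}\prod_l\tanh h_l$.

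*Proof.* Let $\nu$ be the product distribution with fields $h_l$, and put $f=\mu/\nu$. Flipping one bit changes $f$ by a factor of at most $e^{2\delta}$. Let $X$ and $Y$ be independent, with laws $\nu(\cdot\,|\,x_R=1)$ and $\nu(\cdot\,|\,x_R=-1)$. The difference to be bounded is $\frac12\log\big(\mathbb Ef(X)/\mathbb Ef(Y)\big)$.

Order $R$, and let $l$ be the first coordinate at which $X$ and $Y$ differ. Exchange their coordinates after $l$, obtaining $(X',Y')$. The exchanged parts have equal products, so the parities of both vectors are preserved. The exchange is an involution that preserves $\nu(X)\nu(Y)$. Hence $X'$ has the law of $X$. But $X'$ differs from $Y$ only at $l$, so $e^{-2\delta}f(Y)\le f(X')\le e^{2\delta}f(Y)$. Taking expectations proves the lemma. ∎

The function $u\mapsto\operatorname{artanh}(t\tanh u)$ has derivative at most $t$. Lemma 2, applied to product distributions, therefore shows that a sweep of (2) is $\kappa$-Lipschitz in the maximum norm of the $\theta_{j\to r}$. For $\kappa<1$ the equilibrium is unique and the iteration converges to it. The same holds if each $tz_r$ is replaced by a real number of modulus at most $t$.

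**Proposition 3.** Suppose $\ell<\infty$. At every equilibrium, the posterior field of $x_i$ differs from $\theta_i^*$ by at most

$$\varepsilon=2d\rho\,\kappa^{\ell-1}.\tag{4}$$

*Proof.* For a chain $\gamma$ of length $n$, put $j=j_n$ and let $F=F(\gamma)$ be the set of bits outside $V_n$. Let $\mathcal M(\gamma)$ be the family of distributions on the bits $F\cup\{j\}$ of the form

$$q\propto\exp\Big[\sum_{l\in F\cup\{j\}}\beta_lx_l+\rho\sum_{s\ne r_n}z'_s\,x_{\mathcal L(s)\cap(F\cup\{j\})}\Big].$$

Here $z'_s=z_s$ if $\mathcal L(s)\subset F\cup\{j\}$, and the other $z'_s$ are arbitrary signs. Let $\delta(\gamma)$ be the largest distance, over $q\in\mathcal M(\gamma)$, between the field of $x_j$ and $\theta_{j\to r_n}$. For $n=0$ we use $\theta_i^*$ instead. In that case the family consists of the posterior alone.

Fix $q\in\mathcal M(\gamma)$ and let $s_1,\dots,s_b$ be the available checks. We use the telescoping product of Weitz [10]. Omit the term $\beta_jx_j$, and replace $x_j$ by $+1$ in $s_1,\dots,s_k$ and by $-1$ in $s_{k+1},\dots,s_b$. Let $Z_k$ be the sum of the resulting weight over the bits in $F$. Let $q_k$ be the distribution on $F$ obtained from this weight by also deleting $s_k$. The field of $x_j$ under $q$ is

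$$\beta_j+\frac12\sum_{k=1}^b\log\frac{Z_k}{Z_{k-1}}=\beta_j+\sum_{k=1}^b\operatorname{artanh}\big(tz'_{s_k}\,\mathbb E_{q_k}x_{\mathcal L(s_k)\cap F}\big).\tag{5}$$

We compare the $k$th term with $\xi_{s\to j}$, where $s=s_k$. Both have modulus at most $\rho$, so they differ by at most $2\rho$.

Suppose that $s$ does not close $\gamma$. Then $R=\mathcal L(s)\setminus j$ is contained in $F$, and $z'_s=z_s$. If $R$ is empty, the two terms are equal. Otherwise, for each $l\in R$, the sequence $\gamma'=(\gamma,s,l)$ is a chain with $F(\gamma')=F\setminus R$.

Condition $q_k$ on any values of the bits in $R\setminus l$. The result belongs to $\mathcal M(\gamma')$. Indeed, $s$ is absent, $r_n$ involves none of the remaining bits, and no check contained in $F(\gamma')\cup\{l\}$ has had its sign changed. Thus Lemma 2 applies to the marginal of $q_k$ on $R$, with $h_l=\theta_{l\to s}$. It shows that the $k$th term of (5) differs from $\xi_{s\to j}$ by at most

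$$t\max_{l\in R}\delta(\gamma,s,l).$$

Let $\delta_n$ be the maximum of $\delta(\gamma)$ over chains of length $n$. No chain of length $n\le\ell-2$ can be closed. Counting the available checks, we obtain

$$\delta_0\le dt\,\delta_1,\qquad \delta_n\le\kappa\,\delta_{n+1}\quad(1\le n\le\ell-2),\qquad \delta_{\ell-1}\le2(d-1)\rho .$$

These inequalities give $\delta_0\le\varepsilon$. ∎

### 4.3 Analytic continuation

Replace $tz_r$ in (2) and in the last expression of (1) by independent variables $\tau_r$. For real $\tau_r$ with $|\tau_r|<1/(4d)$ the equilibrium is unique, so it defines a function $E_i(\boldsymbol\tau)$. In the next proof, the treatment of the posterior is a classical high-temperature argument with Fourier coefficients [13, 14].

**Lemma 4.** The function $E_i(\boldsymbol\tau)$ extends holomorphically to the polydisc $|\tau_r|<1/(4d)$, and $|E_i|\le2$ there.

*Proof.* For $f=\sum_S\hat f(S)x_S$ put $\|f\|=\sum_S|\hat f(S)|$. This norm is submultiplicative. Define

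$$\Phi_j(H)=\frac{m_j+\tanh H}{1+m_j\tanh H}=m_j+\frac{v_j\tanh H}{1+m_j\tanh H}.$$

Suppose $\|H\|\le d\operatorname{artanh}(1/(4d))$, a number smaller than $0.254$. The Taylor coefficients of $\tanh$ have the same moduli as those of $\tan$, so $\|\tanh H\|\le\tan0.254<1/3$. Consequently

$$\|\Phi_j(H)\|\le|m_j|+\frac{1-m_j^2}{3-|m_j|}<1.\tag{6}$$

Let $\pi(\mathbf x)=\prod_j(1+m_jx_j)\prod_r(1+\tau_rx_{\mathcal L(r)})$ and $Z(S)=\sum_{\mathbf x}x_S\,\pi(\mathbf x)$. As a function of $x_j$, the weight $\pi$ is proportional to $1+x_j\Phi_j(H_j)$, where

$$H_j=\sum_{r:\,j\in\mathcal L(r)}\operatorname{artanh}(\tau_r)\,x_{\mathcal L(r)\setminus j}.$$

For $j\in S$ this gives $Z(S)=\sum_{\mathbf x}x_{S\setminus j}\Phi_j(H_j)\pi(\mathbf x)$, whence $|Z(S)|\le\|\Phi_j(H_j)\|\max_{S'}|Z(S')|$. The maximum is positive because $\pi\not\equiv0$. By (6) it can be attained only at the empty set. Hence $Z(\emptyset)\ne0$, and the posterior mean $Z(\{i\})/Z(\emptyset)$ is holomorphic with modulus at most $1$.

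Now iterate (2) in the variables $\tanh\theta_{j\to r}$, starting from $m_j$. If these variables have modulus at most $1$, then each updated variable and each output mean has the form $\Phi_j(H)$, with a scalar $H$ to which (6) applies. By induction, all iterates and output means are holomorphic and bounded by $1$. They converge at the real points of the polydisc, which form a set of uniqueness. By Vitali's theorem they converge to holomorphic functions bounded by $1$. ∎

## 5 Main result

Assume $\ell<\infty$. Let $\mathcal U$ be the collection of the sets of checks of lassos of length $\ell$. For each $U\in\mathcal U$ choose one such lasso $(j_0,r_1,\dots,r_n,j_n,s)$, where $n=\ell-1$, and put $O=\mathcal L(s)\cap V_n$. By Lemma 1 and the minimality of $\ell$, the check $s$ contains at most one bit of $V_{n-1}$. There are therefore two cases.

- **Case I:** $O\subset\mathcal L(r_n)$. Put $p=n-1$.
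- **Case II:** $O=\{a\}\cup B$, where $a\in V_{n-1}\setminus c$ and $\emptyset\ne B\subset\mathcal L(r_n)\setminus c$, with $c=j_{n-1}$. Let $p$ be the largest index with $a\in\mathcal L(r_{p+1})$. Then $p\le n-2$ and $a\ne j_{p+1}$.

We call $r_1,\dots,r_p$ the *tail* of the lasso and $r_{p+1},\dots,r_n,s$ its *head*. Let $\Delta$ be the set of bits that lie in exactly one check of the head. Define

$$\psi(S)=1-m_S^2-\sum_{l\in S}v_l\,m_{S\setminus l}^2,\qquad T=\prod_{k=1}^pv_{j_{k-1}}\,m_{\mathcal L(r_k)\setminus\{j_{k-1},j_k\}},\tag{7}$$

$$W=\begin{cases}m_\Delta\,\psi(O)&\text{in Case I},\\[4pt] m_\Delta\Big[(1-m_B^2)\,v_a\displaystyle\prod_{k=p+1}^{n-1}v_{j_k}+\psi(B)\,(v_am_c^2+v_cm_a^2)\Big]&\text{in Case II},\end{cases}\tag{8}$$

$$w(U)=T\,\partial_{j_p}W.\tag{9}$$

The number $\psi(S)$ is the probability of at least two successes in independent trials with success probabilities $v_l$, $l\in S$. In particular $\psi(B)=0$ when $|B|=1$. The proof below shows that $w(U)$ does not depend on the lasso chosen.

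**Theorem 5.** Let $A$ have column weights at most $d$, let the $\beta_j$ and $\mathbf z$ be arbitrary, and let $i$ be a bit with $\ell=\ell_i<\infty$. Put $\varepsilon=2d\rho((d-1)t)^{\ell-1}$.

(a) For every finite $\rho>0$ and every equilibrium, $|E_i|\le\varepsilon$.

(b) For $t<1/(4d)$ the error is a convergent series $E_i=\sum_{k\ge\ell}P_kt^k$, whose principal coefficient is

$$P_\ell=\sum_{U\in\mathcal U}z_U\,w(U).\tag{10}$$

(c) For every finite $\rho>0$, every equilibrium and every integer $M\ge1$,

$$\Big|E_i-\sum_{k=\ell}^{\ell+M-1}P_kt^k\Big|\le3\varepsilon\,\Big[22\,dt\Big(1+\frac{3\ell}{M}\Big)\Big]^M.\tag{11}$$

*Proof of (a).* This follows from Proposition 3, since $\tanh$ is 1-Lipschitz.

*Proof of (b).* Convergence follows from Lemma 4. Setting $\tau_r=0$ deletes check $r$ from both the posterior and the decoder. By Lemma 1 and exactness on trees, every monomial in the Taylor series of $E_i(\boldsymbol\tau)$ must therefore involve all the checks of some lasso. So there are no monomials of degree below $\ell$, and those of degree $\ell$ have the form $\prod_{r\in U}\tau_r$ with $U\in\mathcal U$. We must show that the coefficient of this monomial is $w(U)$.

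Delete all checks outside $U$ and write $\tau_k$ for $\tau_{r_k}$. Let $\langle\cdot\rangle$ denote expectation when the variable $\tau_s$ of the closing check is zero. The graph then has no loops.

*Step 1: the closing check.* At $\tau_s=0$, the derivative of the posterior mean of $x_i$ with respect to $\tau_s$ is $\operatorname{Cov}(x_i,x_{\mathcal L(s)})=\partial_i\langle x_{\mathcal L(s)}\rangle$. The decoder returns the exact mean for the graph without $s$, with $\beta_l$ replaced by $\beta_l+\xi_{s\to l}$ for $l\in\mathcal L(s)$. Here

$$\xi_{s\to l}=\tau_s\prod_{l'\in\mathcal L(s)\setminus l}\langle x_{l'}\rangle+O(\tau_s^2).$$

Since $\partial_l\langle x_i\rangle=\partial_i\langle x_l\rangle$, the derivative of the decoder's mean is $\partial_i\prod_{l\in\mathcal L(s)}\langle x_l\rangle$. Hence

$$\frac{\partial E_i}{\partial\tau_s}\Big|_{\tau_s=0}=\partial_iQ,\qquad Q=\langle x_{\mathcal L(s)}\rangle-\prod_{l\in\mathcal L(s)}\langle x_l\rangle.\tag{12}$$

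*Step 2: the tail.* The bits of $V_p\setminus j_p$ belong to no check of the head. Summing them out adds to $\beta_{j_p}$ the quantity $u_p$ defined by

$$u_0=0,\qquad u_k=\operatorname{artanh}\big(\tau_k\,m_{\mathcal L(r_k)\setminus\{j_{k-1},j_k\}}\tanh(\beta_{j_{k-1}}+u_{k-1})\big).$$

For $p\ge1$, the function $Q$ depends on $\beta_i$ only through $u_p$, and the chain rule gives

$$\partial_iu_p=\tau_1\cdots\tau_p\,\big(T+O(|\boldsymbol\tau|)\big).\tag{13}$$

The required coefficient is therefore $T\,\partial_{j_p}W'$, where $W'$ is the coefficient of $\tau_{p+1}\cdots\tau_n$ in $Q$ after the tail has been deleted. This also holds for $p=0$. We now delete the tail and show that $W'=W$.

*Step 3: the head in Case I.* Only $r=r_n$ is present in $\langle\cdot\rangle$. To first order in $\tau_n$,

$$\langle x_{\mathcal L(s)}\rangle=m_{\mathcal L(s)}+\tau_nm_\Delta(1-m_O^2),\qquad \langle x_l\rangle=m_l+\tau_nv_l\,m_{\mathcal L(r)\setminus l}\quad(l\in O).$$

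The other bits of $\mathcal L(s)$ have means $m_l$. Substitution in (12) gives $W'=m_\Delta\psi(O)$.

*Step 4: the head in Case II.* We first note that

$$|B|\ge2\quad\Longrightarrow\quad p=n-2\ \text{ and }\ a\ne j_p.\tag{14}$$

Indeed, if $|B|\ge2$, then $s$ and $r_n$ form a loop, which is joined to $i$ by $r_1,\dots,r_{p+1}$. Lemma 1 gives $p+3\ge\ell=n+1$, so $p=n-2$. If $a=j_p$, the check $r_{p+1}$ could be omitted, contradicting the minimality of $\ell$.

Now write

$$Q=m_{\mathcal L(s)\setminus O}\Big[\partial_a\langle x_B\rangle+\langle x_a\rangle\Big(\langle x_B\rangle-\prod_{l\in B}\langle x_l\rangle\Big)\Big].\tag{15}$$

Put $D=\mathcal L(r_n)\setminus(B\cup\{c\})$, and let $\langle\cdot\rangle_0$ denote expectation when also $\tau_n=0$. The calculation of Step 3, with $m_c$ replaced by $\langle x_c\rangle_0$, gives

$$\langle x_B\rangle=m_B+\tau_n(1-m_B^2)\,m_D\langle x_c\rangle_0+O(\tau_n^2),$$

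$$\langle x_B\rangle-\prod_{l\in B}\langle x_l\rangle=\tau_n\,\psi(B)\,m_D\langle x_c\rangle_0+O(\tau_n^2).$$

To evaluate $\partial_a\langle x_c\rangle_0$, apply (13) to the chain $(a,r_{p+1},j_{p+1},\dots,r_{n-1},c)$, which starts at $a$. Passing from the field of $x_c$ to its mean contributes a further factor $v_c$ at lowest order. The first term of (15) thus contributes $m_\Delta(1-m_B^2)v_a\prod_{k=p+1}^{n-1}v_{j_k}$ to $W'$.

The second term of (15) is zero if $|B|=1$. Otherwise, by (14), the only check present in $\langle\cdot\rangle_0$ is $r_{n-1}$. The coefficient of $\tau_{n-1}$ in $\langle x_a\rangle_0\langle x_c\rangle_0$ is then

$$m_{\mathcal L(r_{n-1})\setminus\{a,c\}}\,(v_am_c^2+v_cm_a^2).$$

This gives the second term of (8), so $W'=W$. Setting $\tau_r=tz_r$ proves (10).

*Proof of (c).* Cauchy's estimate alone would give a bound proportional to $(4dt)^\ell$. To retain the base $(d-1)t$, we combine Lemma 4 with the bound (a) on the real axis. Put $t_0=1/(4d)$ and

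$$g(\zeta)=\frac{E_i(\zeta\mathbf z)}{2d(d-1)^{\ell-1}\zeta^\ell}=\sum_{k\ge0}g_k\zeta^k\qquad(|\zeta|<t_0).$$

By (b) this function is holomorphic. Lemma 4 and the maximum principle give

$$|g|\le4^\ell\Big(\frac d{d-1}\Big)^{\ell-1}\le8^\ell.$$

For real $\zeta\neq0$, part (a) gives $|g(\zeta)|\le\operatorname{artanh}|\zeta|/|\zeta|\le64/63$. Negative $\zeta$ are covered by reversing all the signs $z_r$.

Apply the two-constants theorem [15] to each half-disc. It yields $|g(\zeta)|\le(64/63)^{1-\omega}\,8^{\ell\omega}$, where $\omega$ is the harmonic measure of the semicircle seen from $\zeta$:

$$\omega=\frac2\pi\Big|\arg\frac{t_0+\zeta}{t_0-\zeta}\Big|\le\frac4\pi\arctan\frac{|\zeta|}{t_0}\le\frac{4|\zeta|}{\pi t_0}.$$

Thus $|g(\zeta)|\le(64/63)\exp(2.65\,\ell|\zeta|/t_0)$. On the circle of radius $t_1=t_0M/(M+3\ell)$ this is at most $e^M$. Therefore $|g_k|\le e^Mt_1^{-k}$. Put $y=2t/t_1=8dt(1+3\ell/M)$. Since $t\le\rho$,

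$$|P_{\ell+k}|\,t^{\ell+k}\le\varepsilon\,e^M(y/2)^k\qquad(k\ge0).\tag{16}$$

If $y\le1$, then $t<t_0$ and the series represents $E_i$. Summing (16) over $k\ge M$ bounds the left side of (11) by $\varepsilon(ey)^M$. If $y>1$, we use (a) and sum (16) over $k<M$. This gives the bound $\varepsilon+2\varepsilon(ey)^M\le3\varepsilon(ey)^M$. Since $8e<22$, both cases give (11). ∎

For $\ell=2$ only Case I occurs, with $p=0$. For $U=\{r,s\}$ we have $O=\mathcal L(r)\cap\mathcal L(s)$ and

$$w(U)=\begin{cases}v_i\,m_{\Delta\setminus i}\,\psi(O),&i\in\Delta,\\[2pt] -2m_iv_i\,m_\Delta\sum_{l\in O\setminus i}v_l\,m^2_{O\setminus\{i,l\}},&i\in O.\end{cases}\tag{17}$$

Since $t=\rho+O(\rho^3)$ and $\tanh\theta_j^*=m_j+O(\rho)$, this recovers Theorem 1 of [3].

For another example, suppose that all rows have weight $k$, that there are no loops of length four, and that $m_j=m\neq0$ for all $j$. Then $w(U)=-2(1-m^2)^\ell m^{\ell(k-2)+1}$ if the path from $i$ first meets the loop at a bit. If it first meets the loop at a check, then $w(U)=(1-m^2)^{\ell+1}m^{\ell(k-2)-1}$.

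**Corollary 6.** Fix $A$ and priors with all $\beta_j\ne0$. If $\ell_i=\ell<\infty$, then $w(U)\ne0$ for every $U\in\mathcal U$, and $P_\ell\ne0$ for some syndrome. When $\mathbf z$ is generated by the model of Section 2,

$$\lim_{\rho\to0}\rho^{-2\ell}\,\mathbb E_{\mathbf z}\big[E_i^2\big]=\sum_{U\in\mathcal U}w(U)^2>0.\tag{18}$$

In particular, the error is $O(\rho^{n+1})$ for all bits and all syndromes if and only if the Tanner graph has no loop of length at most $2n$.

*Proof.* The numbers $T$ and $m_\Delta$ are nonzero, and $W/m_\Delta>0$. If $j_p\in\Delta$, then $\partial_{j_p}W=v_{j_p}W/m_{j_p}\ne0$. Suppose $j_p\notin\Delta$. In Case I the derivative is the second line of (17) with $j_p$ in place of $i$, which is nonzero. In Case II we have $j_p=a$, so $|B|=1$ by (14), and $\partial_aW=-2m_aW\ne0$.

The functions $z_U$ are orthonormal under the uniform distribution, and the law of $\mathbf z$ tends to this distribution as $\rho\to0$. This proves (18) and shows that $P_\ell$ is not identically zero. The last assertion follows because the girth is $2\min_i\ell_i$. ∎

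Finally, we show how close the bound $\varepsilon$ is to the worst case.

**Proposition 7.** For all $d,\ell\ge2$ there are a matrix with column weights at most $d$ and a bit $i$ with $\ell_i=\ell$ that have the following properties. Take all $\beta_j=0$, all $z_r=1$, and the equilibrium reached from the initialization $\theta_{j\to r}=\beta_j$.

(i) As $\rho\to0$, $E_i/\varepsilon\to1/2$.

(ii) For fixed $d$ and $\rho$ with $\kappa<1$, $\inf_\ell E_i/\varepsilon>0$.

(iii) For fixed $d$ and $\rho$ with $\kappa>1$, $\inf_\ell E_i>0$.

*Proof.* Grow a tree with $\ell-1$ layers of checks, attaching $d$ checks to $i$ and $d-1$ further checks to each other internal bit. A check in the first $\ell-2$ layers contains its parent and one new bit. A check in the last layer contains its parent and two new bits $a,b$. For each such pair add $d-1$ checks with support $\{a,b\}$. Then $\ell_i=\ell$, and all messages of the decoder remain zero.

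Summing out bits from the leaves gives

$$E_i=\tanh\frac{d\,h_\ell}{d-1},\qquad h_1=(d-1)\rho,\qquad h_{k+1}=(d-1)\operatorname{artanh}(t\tanh h_k).$$

As $\rho\to0$ we have $h_\ell\sim(d-1)\rho\kappa^{\ell-1}$, which proves (i). If $\kappa<1$, then $0<h_k\le\kappa^{k-1}h_1$ and $h_{k+1}=\kappa h_k(1-O(h_k^2))$. Hence $h_k/\kappa^{k-1}$ has a positive limit, which proves (ii). If $\kappa>1$, the map $h_k\mapsto h_{k+1}$ is increasing and lies above the identity on some interval $(0,h']$. Thus $h_k\ge\min(h_1,h')$ for all $k$, which proves (iii). ∎

The repeated rows in this example are inessential. Appending to each row a private bit with large $\beta_j$ gives a matrix of the form $[C\mid I]$ and changes $E_i$ by an arbitrarily small amount.

## 6 Discussion

For $n=2$, Corollary 6 gives the sparsity criterion of [3] together with its converse. For general $n$ it shows exactly which loops must be removed to eliminate the error through order $n$. Theorem 5 adds that the accuracy at a bit depends on the distance to a loop as well as on its length. Short loops and large overlaps far from the bit do not affect the bound. Proposition 3 also provides a certificate: if $|\theta_i^*|>\varepsilon$, the decision of the decoder at bit $i$ agrees with the marginal-posterior-mode decision.

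The loop series of Chertkov and Chernyak [5] and its versions for marginals [6, 7] are exact identities. Diagrams consisting of a loop and a path to the observed bit are familiar from them, and they offer another route to individual coefficients such as (10). They do not by themselves bound the remainder uniformly in the matrix. Macris and Vuffray [8] control the loop corrections to the free energy by a polymer expansion, for codes of bounded degrees at high noise. Midha, Sommers, Tindall and Abanin [9] obtain a convergent expansion for local observables, assuming that loop weights decay faster than a threshold depending on the maximum degree. Their setting is more general than ours. For soft parity checks, (11) needs no such assumption, is independent of the row weights, and retains the exponential rate $(d-1)t$ of the worst-case error.

When all rows have weight two, Proposition 3 is essentially a consequence of the bound of Ihler [11], which rests on Weitz's tree of self-avoiding walks [10]. Mooij and Kappen [12] propagate bounds along such trees for general factor graphs. For rows of weight $k$, bounding the effect of each incoming message separately leads to the rate $(d-1)(k-1)t$. Lemma 2, which uses the familiar device of exchanging the tails of two sequences, removes the factor $k-1$ without assuming that the bits of a check are independent. Proposition 7 shows that the resulting rate cannot be lowered in general.

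Like the analysis in [3], ours concerns soft checks. The bound $\varepsilon$ decays with $\ell$ only for $(d-1)t<1$, and (11) improves on it only when $dt(1+3\ell/M)$ is small. We make no claim about the limit of hard checks. By Proposition 7(iii), a decaying bound for $(d-1)t>1$ would have to use more than $d$, $\ell$ and $\rho$, for instance the strength of the prior or the distribution of the syndrome.
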